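# Locating the change-points of a varying Ising model without learning its graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how close the change-points of a piece-wise constant Ising model can be while remaining exactly recoverable, from one observation per timestamp and without knowing their number. We consider $n$ timestamps, changes of size $\xi$ per node, and $p\gtrsim\xi^{-2}\log n$ nodes, with degrees at most $d$ and weights at most $\beta$ in absolute value. The answer has a phase transition at the tree uniqueness threshold. If $(d-1)\tanh\beta\le1$, critical point included, the minimax spacing is of order $\xi^{-2}\log(\xi^{-2}\log n)$. It does not depend on $p$, so the segments can be far too short to learn the graphs. If $(d-1)\tanh\beta>1$ and $\xi$ is fixed, the minimax spacing is of order $\log p$, the cost of learning. Below that order, even the replacement of every edge can be undetectable.

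## 1 Introduction

Graphical models describe the dependencies between the coordinates of high-dimensional data, and the Ising model is the standard one for binary data. Learning its graph from i.i.d. observations is well understood. For bounded degrees and weights of constant size, order $\log p$ observations are necessary (Santhanam & Wainwright, 2012) and sufficient at every temperature (Bresler, 2015; Vuffray et al., 2016).

When the graph evolves, one also wants to know when it changes. Kolar et al. (2010) estimate time-varying Ising models, and Roy et al. (2017) locate a single change-point. Le Bars et al. (2020) treat an unknown number of change-points, at each of which every node's neighborhood moves by at least $\xi$. They prove consistency of a group-fused estimator on segments of length $\gg p\,\xi^{-2}\log n$, provided that the estimated number of change-points is correct or is a bounded overestimate. All these methods find the changes by fitting the graphs.

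Whether the graphs have to be fitted is much less understood. Gangrade et al. (2020) show that detecting sparse changes is as hard as learning, and they advocate the study of large changes. Their positive results test against a known model, for forests and for edge deletions in high-temperature ferromagnets. Daskalakis et al. (2019) test independence or identity to a known model. A hidden Gaussian matching can be told from pure noise with a dimension-free sample size (K & Nazer, 2022; Elimelech & Huleihel, 2023). In a change-point problem, however, the models on both sides are unknown, and so are the segments.

**Contribution.** We determine the minimal spacing for exact recovery in the model of Le Bars et al. (2020) with bounded degrees. For changes of constant size, it is of order $\log\log n$ up to and including the uniqueness threshold, and of order $\log p$ beyond it. In the first regime we also obtain the optimal dependence on $\xi$. To our knowledge, both the dimension-free guarantee and the phase transition are new. The transition is information-theoretic, although structure learning has none at this threshold.

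**Organization.** Section 2 recalls the model and Section 3 describes two estimators. Section 4 states the results and outlines their proofs, which are given in full in the Appendix.

## 2 The time-varying Ising model

Let $V=\{1,\dots,p\}$. A symmetric matrix $\Omega=(\omega_{ab})$ with zero diagonal defines the law
$$\mathbb P_\Omega(x)\propto\exp\Big\{\sum_{a<b}\omega_{ab}x_ax_b\Big\},\qquad x\in\{-1,1\}^p.$$
Its edges are the pairs with $\omega_{ab}\ne0$. We write $\Sigma(\Omega)=\mathbb E_\Omega[XX^\top]$, and $|\Omega|$ for the matrix of absolute values.

We observe independent vectors $x^{(i)}\sim\mathbb P_{\Omega^{(i)}}$, $i=1,\dots,n$. The set of change-points is
$$\mathcal D=\{t\ge2:\Omega^{(t)}\ne\Omega^{(t-1)}\}=\{T_1<\dots<T_D\}.$$
With $T_0=1$ and $T_{D+1}=n+1$, the minimal spacing is $\Delta_{\min}=\min_{0\le j\le D}(T_{j+1}-T_j)$. The matrices and $D$ are unknown.

## 3 Detection Methodology

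Both estimators use a half-width $m$. For each $t\in\{m+1,\dots,n-m+1\}$, they decide whether $t\in\mathcal D$ from the window $x^{(t-m)},\dots,x^{(t+m-1)}$.

### 3.1 A statistic that fits no graph

Pair the observations symmetrically around $t$:
$$y^{(i)}_{ab}=x_a^{(t+i-1)}x_b^{(t+i-1)}-x_a^{(t-i)}x_b^{(t-i)},\qquad i=1,\dots,m.$$
Given $\rho>0$, the outer observations screen the pairs of nodes, and the twelve inner ones evaluate the surviving pairs:
$$A_{ab}=\mathbf 1\Big\{\Big|\frac1{m-6}\sum_{i=7}^m y^{(i)}_{ab}\Big|\ge\frac\rho2\Big\},\qquad S_t=\frac1p\sum_{a,b}A_{ab}\prod_{i=1}^6y^{(i)}_{ab}.$$
We set $\widehat{\mathcal D}_1=\{t:S_t\ge\rho^8/16\}$, which takes $O(nmp^2)$ operations.

If $t\notin\mathcal D$, then $y^{(1)}$ is centered. Hence so is $S_t$, even when a change-point is adjacent to $t$, and no post-processing is needed. Dette et al. (2022) also screen covariance entries, in order to isolate those that change. Here almost all surviving pairs may be spurious.

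### 3.2 Conditional likelihood

The second estimator uses the node-wise negative conditional log-likelihood, up to a constant:
$$\mathcal L(B;x)=\sum_{a}\big\{\log\cosh((Bx)_a)-x_a(Bx)_a\big\}.$$
Let $\mathcal N$ be the set of matrices in the class $\mathcal I$ of (A1) below whose entries are multiples of $1/p$. Let $\widehat\Theta^-$ and $\widehat\Theta^+$ minimize over $\mathcal N$ the total loss on the timestamps $t-m,\dots,t-2$ and $t+1,\dots,t+m-1$, respectively. We put $t$ in $\widehat{\mathcal D}_2$ when $\|\widehat\Theta^+-\widehat\Theta^-\|_F\ge\xi\sqrt p/2$ and
$$\mathcal L(\widehat\Theta^-;x^{(t-1)})<\mathcal L(\widehat\Theta^+;x^{(t-1)}),\qquad \mathcal L(\widehat\Theta^+;x^{(t)})<\mathcal L(\widehat\Theta^-;x^{(t)}).$$
This is an exhaustive search. We use it only to establish the statistical limit.

## 4 Theoretical analysis

### 4.1 Technical assumptions

Fix $d\ge3$ and $\beta>0$, and let $\beta_c=\operatorname{artanh}(1/(d-1))$. Throughout, $n\ge16$ and $0<\xi\le\beta\wedge1$. We take $p$ even so that perfect matchings exist. Positive constants $c,C$ depend only on $(d,\beta)$ and may change from line to line.

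**(A1)** *Every $\Omega^{(i)}$ belongs to the class $\mathcal I$ of weight matrices with entries in $[-\beta,\beta]$ and at most $d$ non-zero entries per row.*

**(A2)** *For every $t\in\mathcal D$, $\|\Omega^{(t)}-\Omega^{(t-1)}\|_F^2\ge p\xi^2$.*

Le Bars et al. (2020) require every column to move by at least $\xi$, which implies (A2). Our lower bounds hold under their stronger condition too.

Let $\Delta^*$ be the smallest integer $\Delta\ge1$ for which some estimator satisfies $\mathbb P(\widehat{\mathcal D}=\mathcal D)\ge0.9$ on all sequences with (A1), (A2) and $\Delta_{\min}\ge\Delta$. Trivially $\Delta^*\le n$.

### 4.2 Main results

We first show that a change of weights moves many correlations.

**Lemma 1.** *There is a constant $c_0\in(0,1]$ with the following property, where $\rho=c_0\xi$. Let $\Theta,\Theta'\in\mathcal I$ satisfy $\|\Theta'-\Theta\|_F^2\ge p\xi^2$, and let $\Gamma=\Sigma(\Theta')-\Sigma(\Theta)$. Then*
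$$F=\{(a,b):\Theta'_{ab}\ne\Theta_{ab},\ |\Gamma_{ab}|\ge\rho\}$$
*has at least $p\rho^2/4$ elements.*

**Theorem 1 (Minimax spacing).** *There is a constant $C_0$ such that the following holds whenever $p\ge C_0\xi^{-2}\log n$.*

*(a) If $\beta\le\beta_c$, then*
$$\Delta^*\asymp n\wedge\frac{\log(\xi^{-2}\log n)}{\xi^2}.$$

*(b) If $\beta>\beta_c$, then*
$$c\,(n\wedge\log p)\le\Delta^*\le C\,(n\wedge\xi^{-2}\log p).$$

For $\xi$ fixed and $p=n$, the spacing thus jumps from order $\log\log n$ to order $\log n$ as $\beta$ passes $\beta_c$. The theorem follows from four propositions, in which $\delta\in(0,1/2]$.

**Proposition 1 (Recovery without learning).** *Assume (A1), (A2) and $\beta\le\beta_c$. For a large enough constant $C_1$, let*
$$L=C_1\xi^{-2}\log(n/\delta),\qquad\rho=c_0\xi,\qquad m=6+\lceil4000\rho^{-2}\log L\rceil.$$
*If $p\ge L^{900}$ and $\Delta_{\min}\ge m$, then $\mathbb P(\widehat{\mathcal D}_1=\mathcal D)\ge1-\delta$.*

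*Sketch of proof.* At $\beta_c$ the correlations need not be summable, but their fifth powers are. A product of six observations therefore has quadratic forms controlled by the Frobenius norm, up to a factor polynomial in $\log(n/\delta)$. Screening shrinks that norm by $e^{-cm\xi^2}$, which gives the double logarithm. Strongly correlated pairs need a separate law of large numbers, valid at $\beta_c$ for weights of both signs. We have not optimized the exponents.

**Proposition 2 (Any temperature).** *Assume (A1) and (A2). For a large enough constant $C_2$, let $m=\lceil C_2\xi^{-2}\log p\rceil$. If $p\ge C_2\xi^{-2}\log(n/\delta)$ and $\Delta_{\min}\ge2m$, then $\mathbb P(\widehat{\mathcal D}_2=\mathcal D)\ge1-\delta$.*

**Proposition 3 (Universal lower bound).** *For all $\beta$ and $p$,*
$$\Delta^*\ge c\,\big(n\wedge\xi^{-2}\log(\xi^{-2}\log n)\big).$$
*If $p\le\xi^{-2}\log n$, then also $\Delta^*\ge\sqrt n/6$.*

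The second claim shows that the condition on $p$ in Theorem 1 cannot be dropped.

**Proposition 4 (An undetectable rewiring).** *Let $\beta>\beta_c$ and $p\ge C$. There are $\Theta,\Theta'\in\mathcal I$ with entries in $\{0,\beta\}$, no isolated node and no common edge, with the following property. Relabel both by the same uniform random permutation, and let $\Delta\le c\log p$. Then the laws of*

- *$2\Delta$ observations from $\Theta$, and*
- *$\Delta$ observations from $\Theta$ followed by $\Delta$ observations from $\Theta'$*

*are within $p^{-c}$ in total variation.*

*Sketch of proof.* After relabeling, the histogram of the nodes' trajectories is a sufficient statistic. Both graphs consist mainly of many large magnetized components. Their random signs give the histogram Gaussian fluctuations that dominate the effect of the edges.

*Proof of Theorem 1.* Take $\delta=0.1$. Proposition 2 gives the upper bound in (b). For (a), use Proposition 1 if $p\ge L^{900}$. Otherwise $\log p\le900\log L$, and Proposition 2 gives the same order. Since $\log L\le C\log(\xi^{-2}\log n)$, this matches Proposition 3.

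For the lower bound in (b), let $1\le\Delta\le(n/3)\wedge c\log p$. Complete both sequences of Proposition 4 with $n-2\Delta$ zero matrices. They satisfy (A1), (A2) and $\Delta_{\min}\ge\Delta$, and their sets $\mathcal D$ differ. Success probability $0.9$ on both would require total variation at least $0.8$. Hence $\Delta^*>\Delta$. ∎

## 5 Conclusion and Future work

When the whole graph changes, high dimension makes exact segmentation possible long before the graphs can be learned. Over bounded-degree models this holds precisely up to the uniqueness threshold, critical point included. The exact dependence on $\xi$ above $\beta_c$ remains open. Our constants are large and we report no experiments, so a practical calibration of $S_t$ is another natural direction.

# Appendix: Technical proofs

We use three published results, along with the standard monotonicity properties of ferromagnetic Ising and random-cluster measures (Grimmett, 2006).

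**(K1)** (Ginibre, 1970.) For any nodes $v_j$, $|\mathbb E_\Omega\prod_jX_{v_j}|\le\mathbb E_{|\Omega|}\prod_jX_{v_j}$.

**(K2)** (Newman, 1975.) With $\pi$ ranging over the pairings of $\{1,\dots,2r\}$,
$$\mathbb E_{|\Omega|}\prod_{j=1}^{2r}X_{v_j}\le\sum_\pi\prod_{\{j,l\}\in\pi}\Sigma(|\Omega|)_{v_jv_l}.$$

**(K3)** (Zhai, 2018, Theorem 1.1.) A sum of $J$ i.i.d. centered vectors in $\mathbb R^s$, each of norm at most $k$, is within $\mathcal W_2$-distance $5\sqrt s\,k(1+\log J)$ of the centered Gaussian with the same covariance.

## Main results

### Proof of Lemma 1

Let $B=\Theta'-\Theta$ and $H(x)=\sum_{a<b}B_{ab}x_ax_b$. Then
$$\sum_{a<b}B_{ab}\Gamma_{ab}=\int_0^1\operatorname{Var}_{\Theta+sB}(H)\,ds.$$
The union of the two graphs has degree at most $2d$, so its edges split into at most $C$ induced matchings. Take the one with the largest $\sum B_{ab}^2$ and condition on all spins outside it.

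Its edges are then independent, and each takes its four spin values with probability at least $c$. The contribution of the edge $ab$ to $H$ is $B_{ab}x_ax_b$ plus an affine function of $(x_a,x_b)$, so it has variance at least $cB_{ab}^2$. Thus $\langle B,\Gamma\rangle\ge c\|B\|_F^2$. By Cauchy–Schwarz, for $c_0$ small enough,
$$\sum_{(a,b):B_{ab}\ne0}\Gamma_{ab}^2\ge cp\xi^2\ge(2d+1)p\rho^2.$$
The left side is at most $4|F|+2dp\rho^2$. ∎

### Proof of Proposition 1

Let $r$ be the smallest even integer above $\log(4n/\delta)$, and let $\epsilon=L^{-15}$. For large $C_1$, $L$ exceeds $r$, $\rho^{-2}$ and any prescribed constant. In particular $2m\le L^2$. All change-points are among the candidates, so it suffices to show that the decision at a fixed $t$ is wrong with probability at most $4e^{-r}$.

Let $G$ be the entrywise maximum of $\Sigma(|\Omega^{(i)}|)$ over the window. By Lemma 3,
$$\sum_bG_{ab}^5\le2mC\le L^3.\tag{1}$$
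Call $(a,b)$ *near* if $G_{ab}>\epsilon$, and *far* otherwise. The set of near pairs is symmetric, contains the diagonal, and has at most $L^{78}$ elements per row.

We apply Lemma 5 three times, always with $N\le L^2$, $K\le L^{78}$ and $\eta\ge L^{-93}$. Each application fails with probability at most $3\exp(-cpL^{-878})\le e^{-r}$.

**Screening.** For a far pair, (K1) gives $|\mathbb Ey^{(i)}_{ab}|\le2\epsilon\le\rho/4$. By Hoeffding's inequality,
$$\mathbb EA_{ab}\le2e^{-(m-6)\rho^2/128}\le\epsilon^2.$$
Hence $\mathbb E\sum A_{ab}\le\epsilon^2p^2+L^{78}p\le2\epsilon^2p^2$. Lemma 5 on $V^2$, with $K=1$ and $\eta=\epsilon^2$, gives
$$\|A\|_F\le2\epsilon p.\tag{2}$$

If $t\in\mathcal D$, every $y^{(i)}$ has mean $\Gamma=\Sigma(\Omega^{(t)})-\Sigma(\Omega^{(t-1)})$. Each pair in the set $F$ of Lemma 1 is then near, and survives with probability at least $1-e^{-(m-6)\rho^2/32}\ge3/4$. Lemma 5 on $F$, with $K=8d\rho^{-2}$ and $\eta=1/4$, gives
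$$\sum_{(a,b)\in F}A_{ab}\ge|F|/2\ge p\rho^2/8.\tag{3}$$

We now condition on a matrix $A$ satisfying (2), and also (3) if $t\in\mathcal D$. The twelve inner observations are independent of $A$. Split $S_t=S^{\rm far}+S^{\rm near}$ according to the type of the pair.

**Far pairs.** Let $A'$ be $A$ restricted to far pairs. Expanding the product writes $S^{\rm far}$ as a signed sum of $64$ terms $z^\top A'z/p$, where each $z$ is an entrywise product of six independent observations. With $Q_{ab}=G_{ab}^6$, inequality (1) gives $\|Q\|_{\rm op}\le L^3$ and $\operatorname{tr}(A'Q)\le\epsilon L^3p$. By (2) and Lemma 6,
$$(\mathbb E|S^{\rm far}|^r)^{1/r}\le64(2r)^6\cdot2L^3\epsilon\le2^{13}L^{-6}.$$
By Markov's inequality, $|S^{\rm far}|\le2^{15}L^{-6}$ except with probability $e^{-r}$.

**Near pairs.** Apply Lemma 5 on the near pairs to $f_{ab}=A_{ab}\prod_{i\le6}y^{(i)}_{ab}/64$, with $K=L^{78}$ and $\eta=L^{-93}$. It shows that $S^{\rm near}$ is within $64L^{-15}$ of its conditional mean.

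That mean is zero if $t\notin\mathcal D$, since $\mathbb Ey^{(1)}=0$. If $t\in\mathcal D$, it equals $p^{-1}\sum_{\rm near}A_{ab}\Gamma_{ab}^6$, which is at least $\rho^8/8$ by (3).

The total error is at most $2^{16}L^{-6}<L^{-4}/16\le\rho^8/16$, so the decision is correct. ∎

### Proof of Proposition 2

Let $w=\xi\sqrt p$. With the constants of Lemma 7, fix $\epsilon\in(0,1/4]$ such that $C'\epsilon^2\le c'/32$.

**Estimation.** We have $|\mathcal N|\le e^{Cp\log p}$, and every $\Theta\in\mathcal I$ is within squared Frobenius distance $d/p$ of $\mathcal N$. Suppose $\widehat\Theta$ is fitted on $m-1$ observations from $\Theta$. Lemma 7 and a union bound give, for large $C_2$,
$$\mathbb P(\|\widehat\Theta-\Theta\|_F>\epsilon w)\le\exp\big\{Cp\log p-(m-1)(c'\epsilon^2w^2-C'd/p)\big\}\le e^{-w^2}.$$

**Classification.** Suppose $\|B-\Theta\|_F\le\epsilon w$ and $\|B'-B\|_F\ge w/2$, so that $\|B'-\Theta\|_F\ge w/4$. By Lemma 7, a fresh observation from $\Theta$ has strictly smaller loss at $B$ than at $B'$, except with probability $e^{-c'w^2/32}$.

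**Conclusion.** The observations $x^{(t-1)},x^{(t)}$ are independent of $\widehat\Theta^\pm$. If $t\in\mathcal D$, both estimates are accurate, so they are at least $w/2$ apart and both loss comparisons hold.

If $t\notin\mathcal D$, the window contains at most one change. The model is therefore constant on $t-m,\dots,t$ or on $t-1,\dots,t+m-1$, and the estimate on that side is accurate. Either the two estimates are less than $w/2$ apart, or both central observations prefer the accurate one. In both cases $t\notin\widehat{\mathcal D}_2$.

The total failure probability is at most $4ne^{-cw^2}\le\delta$. ∎

### Proof of Proposition 3

Fix $1\le\Delta\le n/6$ and let $J=\lfloor n/(2\Delta+1)\rfloor\ge2$. Cut the last $J(2\Delta+1)$ timestamps into $J$ equal blocks, and use the zero matrix before them. Independently for each block, draw a uniform perfect matching between two fixed halves of $V$, with weights $\xi$. The first $\Delta$ timestamps of the block use the zero matrix and the last $\Delta$ use the matching. A fair coin decides for the middle one.

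Let $\mathbb U$ be uniform on $\{-1,1\}^p$, let $P_j$ be the law of $j$ observations from one random matching, and put $\kappa=\mathrm{KL}(P_{\Delta+1}\|\mathbb U\otimes P_\Delta)$. Recovering $\mathcal D$ means guessing all the coins. The blocks are independent, so the Bretagnolle–Huber inequality $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$ bounds the success probability by $(1-e^{-\kappa}/4)^J$. Since $e^{-1/4}<0.9$,
$$\kappa\le\log J\quad\Longrightarrow\quad\Delta^*>\Delta.\tag{4}$$

Let $s=\tanh\xi$. A matching has density $\prod_{ab}(1+sx_ax_b)$ relative to $\mathbb U$. By convexity, $\kappa\le\frac p2\log(1+s^2)\le p\xi^2/2$. As $J\ge\sqrt n$ for $\Delta\le\sqrt n/6$, the second claim follows.

For the first claim, let $I_j=\mathrm{KL}(P_j\|\mathbb U^{\otimes j})$. The increment $I_{j+1}-I_j$ is $p\log2$ minus the entropy of one observation given $j$ others. It is non-decreasing in $j$ and equals $\kappa$ at $j=\Delta$. So $\kappa\le I_{2j}/j$ for all $j\ge\Delta$.

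We bound $I_j$ by a second moment over cycles, as K & Nazer (2022) and Elimelech & Huleihel (2023) do for Gaussian databases. The union of two matchings is a collection of alternating cycles, and a cycle of length $2l$ contributes $1+s^{2l}$ to the inner product of their densities. If $N_l$ counts the $l$-cycles of a uniform permutation of $p/2$ elements, then
$$e^{I_j}\le\mathbb E\prod_l(1+s^{2l})^{jN_l}\le\exp\sum_{l\ge1}\frac{(1+s^{2l})^j-1}{l}.$$
The last step uses the binomial expansion and $\mathbb E\prod_l\binom{N_l}{r_l}\le\prod_ll^{-r_l}/r_l!$ (Arratia et al., 2003).

By convexity, $(1+s^{2l})^j-1\le s^{2l-2}(1+s^2)^j$. Hence $I_j\le e^{j\xi^2}/(1-s^2)\le3e^{j\xi^2}$.

Put $\ell=\xi^{-2}\log n$ and assume also $\Delta\le\frac14\xi^{-2}\log\ell$. The choice $j=\Delta+\lceil\xi^{-2}\rceil$ gives
$$\kappa\le3e^4\xi^2\sqrt\ell\le164\,\xi\sqrt{\log n}.$$
We may assume that $\ell$ exceeds a large constant, since otherwise $\Delta^*\ge1$ suffices. If $\xi\sqrt{\log n}\le1/250$, then $\kappa<\log2\le\log J$. Otherwise $\ell$ and $\Delta$ are at most $C\log^2n$. Then $n$ is large and $\log J\ge164\sqrt{\log n}\ge\kappa$. In both cases (4) applies. ∎

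### Proof of Proposition 4

The comparison of histograms through a central limit theorem is in the spirit of Valiant & Valiant (2011).

**Construction.** Let $k$ be the largest even integer at most $p^{1/8}$. Put $J=\lfloor(p-\sqrt p)/k\rfloor$ and $q=p-Jk$, so that $q$ is even and $\sqrt p\le q\le2\sqrt p$. Take the graph $H$ of Lemma 8. Since $2d^2<k$, it has an edge-disjoint copy $H'$ on the same nodes (Sauer & Spencer, 1978).

Place $J$ disjoint copies of $H$ in $\Theta$, and the corresponding copies of $H'$ in $\Theta'$. Arrange the other $q$ nodes in a cycle, and give its edges alternately to $\Theta$ and $\Theta'$. All weights equal $\beta$.

Let $N=2\Delta$. The trajectory of a node is the vector of its $N$ values. Given the histogram of the $p$ trajectories, their arrangement is uniform under both hypotheses $h=0,1$. It therefore suffices to compare the histograms, which lie in $\mathbb Z^{2^N}$. Write them as independent sums $U^h+R^h$, where $U^h$ counts the nodes of the $J$ components and $R^h$ those of the cycle.

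**Smoothing.** Let $\alpha=((1-\tanh\beta)/2)^N$. For every integer vector $v$ with zero sum,
$$\mathrm{TV}(R^h+v,R^h)\le\|v\|_1(q\alpha)^{-1/2}.\tag{5}$$
By the triangle inequality it suffices to treat a $v$ that moves one unit between two trajectories. Condition on every second node of the cycle. The other $q/2$ trajectories are then independent and take each value with probability at least $\alpha$.

Each of them can thus be generated, with probability $2\alpha$, by a fair coin between the two values in question. Let $M\sim\mathrm{Bin}(q/2,2\alpha)$ be the number generated this way, and condition on everything except these coins. A $\mathrm{Bin}(M,1/2)$ variable is within total variation $(M+1)^{-1/2}$ of its unit shift. Since $\mathbb E(M+1)^{-1}\le(q\alpha)^{-1}$, (5) follows.

**Gaussian approximation.** Each trajectory is uniform, so $U^0$ and $U^1$ have the same mean. In the orthonormal Walsh basis, the histogram of one component has coordinates
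$$2^{-N/2}\sum_a\prod_{i\in I}x_a^{(i)},\qquad I\subset\{1,\dots,N\}.$$
The coordinate $I=\emptyset$ is constant. The others are centered and uncorrelated, because spins are centered and timestamps are independent. Their variances are $2^{-N}v^h_I$, where $v_I^h=\sum_{a,b}\prod_{i\in I}\mathbb Ex_a^{(i)}x_b^{(i)}$. By Lemma 8,
$$|v^h_I-k^2\mu_*^{2|I|}|\le CNk^{2-\gamma}.\tag{6}$$

Let $Z^h$ be Gaussian with the mean and covariance of $U^h$, independent of $R^h$. Define $[z]$ by rounding down all coordinates but the last, which is adjusted to preserve the sum. By (K3) there is a coupling with $\mathbb E\|U^h-[Z^h]\|_1\le C2^Nk\log p$. With (5),
$$\mathrm{TV}(U^h+R^h,[Z^h]+R^h)\le C^Np^{-1/8}\log p.\tag{7}$$

**Comparing the Gaussians.** Since $[Z^h]+R^h=[Z^h+R^h]$, it remains to compare $Z^0+R^0$ with $Z^1+R^1$. Let $N\le2c\log p$ with $c$ small. By (6), the non-constant Walsh coordinates of $Z^h$ have variance at least $C^{-N}pk$. A zero-sum shift of norm at most $2q$, such as $R^0-R^1$, thus changes the law by at most $C^Nk^{-1/2}$ in total variation.

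By (6) again, the ratios $v_I^1/v_I^0$ are within $C^Nk^{-\gamma}$ of $1$. Pinsker's inequality, applied coordinate by coordinate, gives $\mathrm{TV}(Z^0,Z^1)\le C^Nk^{-\gamma}$.

Together with (7), the total variation is at most
$$C^N\big(p^{-1/8}\log p+k^{-1/2}+k^{-\gamma}\big).$$
This is at most $p^{-c}$ for $c$ small and $p$ large. ∎

## Supplementary Lemmas

Let $\vartheta=\tanh\beta$ and $f(u)=\operatorname{artanh}(\vartheta\tanh u)$. This function is odd, increasing, and strictly concave on $[0,\infty)$. For $\beta>\beta_c$, let $u_*$ be the positive fixed point of $(d-1)f$ and put $\mu_*=\tanh(d\,f(u_*))$. By strict concavity, $(d-1)f'(u_*)<1$. Adding a *field* $h\in\mathbb R^V$ means tilting the law by $e^{\langle h,x\rangle}$.

**Lemma 2.** *Let $\Omega\in\mathcal I$ and $a\in V$.*

*(i) If $\beta\le\beta_c$ and the field has entries in $[0,\bar h]$ with $\bar h\le1$, then $\mathbb EX_a\le C\bar h^{1/3}$.*

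*(ii) If $\beta>\beta_c$ and all spins at distance at least $R\ge1$ from $a$ are conditioned to equal $1$, then $\mathbb EX_a\le\mu_*+Ce^{-cR}$.*

*Proof.* These bounds are standard, and we derive them by the telescoping argument of Weitz (2006). Let $\tanh u_a(W;g)$ be the mean of $X_a$ in the model induced on $W\subset V$ with field $g$. For a fixed field $h\ge0$, define
$$\psi_a(W)=\tfrac12\sup_g|u_a(W;g+h)-u_a(W;g-h)|.$$
By spin-flip symmetry, $|u_a(V;h)|\le\psi_a(V)$.

Let $b_1,b_2,\dots$ be the neighbors of $a$ in $W$. Flipping the spin at $a$ one incident edge at a time gives
$$u_a(W;g)=g_a+\sum_j\operatorname{artanh}\big(\tanh\omega_{ab_j}\,\tanh u_{b_j}(W\setminus a;g+g^j)\big).$$
Here $g^j$ equals $\omega_{ab_i}$ at $b_i$ for $i<j$, equals $-\omega_{ab_i}$ at $b_i$ for $i>j$, and vanishes elsewhere. Up to sign, each summand is an odd increasing function of $u_{b_j}$ that is concave and at most $f$ on $[0,\infty)$. It therefore varies by at most $2f(v)$ on any interval of length $2v$, and
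$$\psi_a(W)\le h_a+\sum_jf(\psi_{b_j}(W\setminus a)).$$
After the first step, this recursion has at most $d-1$ terms.

For (i), differentiating at $\beta_c$ and using monotonicity in $\beta$ gives $v-(d-1)f(v)\ge\frac34(v-\tanh v)$. So some $v\le C\bar h^{1/3}$ satisfies $\bar h+(d-1)f(v)\le v$. Induction on $|W|$ bounds $\psi$ by $v$ at nodes with at most $d-1$ neighbors in $W$. Hence $\psi_a(V)\le2v$.

For (ii), let $h$ vanish at distance less than $R$ from $a$. Then $\psi_a(V)\le d\,f(v_{R-1})$, where $v_0=\infty$ and $v_{j+1}=(d-1)f(v_j)$. The sequence $v_j$ decreases geometrically to $u_*$. Now send the other entries of $h$ to infinity. ∎

For $\Lambda\subset V$, write $\mu_b^\Lambda=\mathbb E_{|\Omega|}[X_b\mid X_\Lambda\equiv1]$. The next proof probes the model with a weak field, as Pei (2026) does to bound the critical susceptibility.

**Lemma 3.** *If $\beta\le\beta_c$, $\Omega\in\mathcal I$ and $U,\Lambda\subset V$, then*
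$$\sum_{b\in U}\mu_b^\Lambda\le C|U|^{3/4}|\Lambda|^{1/4}.$$
*Consequently $\sum_b\Sigma(|\Omega|)_{ab}^5\le C$ for every $a$.*

*Proof.* We may assume $1\le|\Lambda|\le|U|$. Let $M=\sum_{b\in U}X_b$ and $h=(|\Lambda|/|U|)^{3/4}$. Integrating Lemma 2(i) in the field gives $\log\mathbb E_{|\Omega|}e^{hM}\le C|U|h^{4/3}=C|\Lambda|$.

All moments under $|\Omega|$ are non-negative, so $\mathbb P_{|\Omega|}(X_\Lambda\equiv1)\ge2^{-|\Lambda|}$. By Jensen's inequality,
$$h\,\mathbb E_{|\Omega|}[M\mid X_\Lambda\equiv1]\le(C+\log2)|\Lambda|.$$
This is the first claim. Since $\mu_b^{\{a\}}=\Sigma(|\Omega|)_{ab}$, the $j$-th largest entry of row $a$ is at most $Cj^{-1/4}$, which gives the second. ∎

**Lemma 4.** *Under $\mathbb P_\Omega$, the laws of $(X_a,X_b)$ given $X_\Lambda=\tau$ and given $X_\Lambda=\tau'$ are within total variation $\mu_a^\Lambda+\mu_b^\Lambda$.*

*Proof.* This is the comparison of a spin glass with a ferromagnet from Newman (1997). With $q_{uv}=1-e^{-2|\omega_{uv}|}$,
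$$e^{\omega_{uv}x_ux_v}\propto(1-q_{uv})+q_{uv}\mathbf 1\{\omega_{uv}x_ux_v>0\}.$$
Expand the product over edges, and call an edge open when its second term is chosen. For $|\Omega|$ with $X_\Lambda\equiv1$, the open edges follow the random-cluster measure $\phi$ wired on $\Lambda$, and $\phi(b\leftrightarrow\Lambda)=\mu_b^\Lambda$.

For $\Omega$ with $X_\Lambda=\tau$, they follow the measure $\phi^\tau$ obtained by conditioning $\phi$ on the event that some extension of $\tau$ satisfies all open edges. This event is decreasing. Thus, given any revealed edges, the FKG inequality shows that an edge is at most as likely to be open under $\phi^\tau$ as under $\phi$. The latter probability increases with the revealed states.

Sample $\phi,\phi^\tau,\phi^{\tau'}$ edge by edge with common uniform variables, always revealing an edge that touches the current $\phi$-cluster of $\Lambda$. The first configuration dominates the other two. When no such edge remains, the boundary of this cluster $\mathcal C$ is closed in all three.

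Under both $\tau$ and $\tau'$, the spins outside $\mathcal C$ then follow the model induced on $V\setminus\mathcal C$, so they can be chosen equal. Finally, $\mathbb P(a\in\mathcal C\text{ or }b\in\mathcal C)\le\mu_a^\Lambda+\mu_b^\Lambda$. ∎

**Lemma 5.** *Let $\beta\le\beta_c$, and take $N$ independent observations from arbitrary models in $\mathcal I$. Let $\mathcal P\subset V^2$ be symmetric and non-empty, with at most $K|\mathcal P|/p$ elements per row. For $(a,b)\in\mathcal P$, let $f_{ab}\in[-1,1]$ depend only on the values observed at $a$ and $b$. Then, for $0<\eta\le1$,*
$$\mathbb P\Big(\Big|\frac1{|\mathcal P|}\sum_{e\in\mathcal P}(f_e-\mathbb Ef_e)\Big|\ge\eta\Big)\le3\exp\Big(-\frac{cp\eta^6}{(NK)^4}\Big).$$

*Proof.* We use random subsampling, in the spirit of Impagliazzo & Kabanets (2010). Let $g_e=f_e-\mathbb Ef_e\in[-2,2]$, with average $\bar g$. Draw $e_1,\dots,e_s$ independently and uniformly from $\mathcal P$, independently of the data, where $s=\lfloor cp(\eta/NK)^4\rfloor$.

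Condition on $e_1,\dots,e_{j-1}$ and on all values observed on the set $\Lambda$ of their endpoints. The $N$ observations remain independent. An unconditional law is a mixture of conditional ones, so Lemma 4 bounds the absolute conditional mean of $g_{ab}$ by $2\sum_{i\le N}(\mu_a^{\Lambda,i}+\mu_b^{\Lambda,i})$, where $i$ indexes the model.

Average this over $e_j$ and use Lemma 3. For $c$ small, the conditional mean of $g_{e_j}$ is in absolute value at most
$$4N\frac Kp\,Cp^{3/4}(2s)^{1/4}\le\frac\eta2.$$
Jensen's inequality and Hoeffding's lemma now give, for $\lambda>0$,
$$\mathbb Ee^{\pm\lambda s\bar g}\le\mathbb Ee^{\pm\lambda\sum_jg_{e_j}}\le e^{s(\lambda\eta/2+2\lambda^2)}.$$
With $\lambda=\eta/8$, the probability in the statement is at most $2e^{-s\eta^2/32}$. Removing the floor in $s$ costs a factor at most $e^{1/32}$. ∎

**Lemma 6.** *Let $z$ be the entrywise product of six independent Ising vectors, with weight matrices $\Omega_1,\dots,\Omega_6$. Let $G$ be symmetric with $G\ge\Sigma(|\Omega_i|)$ entrywise for each $i$, and put $Q_{ab}=G_{ab}^6$. For symmetric $A$ with non-negative entries and even $r$,*
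$$(\mathbb E|z^\top Az|^r)^{1/r}\le(2r)^6\max\{\operatorname{tr}(AQ),\|Q\|_{\rm op}\|A\|_F\}.$$

*Proof.* There are $M\le(2r)^r$ pairings of $2r$ points. By (K1), (K2) and convexity,
$$\Big|\mathbb E\prod_{j=1}^{2r}z_{v_j}\Big|\le\Big(\sum_\pi\prod_{\{j,l\}\in\pi}G_{v_jv_l}\Big)^6\le M^5\sum_\pi\prod_{\{j,l\}\in\pi}Q_{v_jv_l}.$$
Multiply by $\prod_{j\le r}A_{v_{2j-1}v_{2j}}$ and sum over the nodes. Each $\pi$ contributes a product of traces $\operatorname{tr}((AQ)^l)$ whose exponents sum to $r$. For $l\ge2$, such a trace is at most $\|AQ\|_F^l\le(\|Q\|_{\rm op}\|A\|_F)^l$. The $r$-th moment is therefore at most $M^6$ times the $r$-th power of the maximum. ∎

The next lemma is close to the pseudo-likelihood estimates of Dagan et al. (2021).

**Lemma 7.** *There are constants $c',C'$ such that, for all $\Theta,B,B'\in\mathcal I$ and $N$ i.i.d. observations from $\Theta$,*
$$\mathbb P\Big(\sum_i\mathcal L(B';x^{(i)})\le\sum_i\mathcal L(B;x^{(i)})\Big)\le\exp\big\{-N(c'\|B'-\Theta\|_F^2-C'\|B-\Theta\|_F^2)\big\}.$$

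*Proof.* Let $X\sim\mathbb P_\Theta$, $\zeta=(B-\Theta)X$ and $\varepsilon_a=X_a-\tanh((\Theta X)_a)$. Let $\kappa_a$ be the norm of row $a$ of $B-\Theta$, and $\kappa^2=\sum_a\kappa_a^2$. Then $\zeta_a^2\le2d\kappa_a^2$. By Taylor's formula,
$$Y:=\mathcal L(B;X)-\mathcal L(\Theta;X)=R-\langle\varepsilon,\zeta\rangle,\qquad c\|\zeta\|^2\le R\le d\kappa^2.$$

Split $V$ into at most $C$ classes, each consisting of nodes at mutual distance at least $4$ in the union of the graphs of $B$ and $\Theta$. Given the spins outside a class, its terms $\varepsilon_a\zeta_a$ are independent and centered. Hoeffding's lemma and Hölder's inequality give $\mathbb Ee^{s\langle\varepsilon,\zeta\rangle}\le e^{Cs^2\kappa^2}$ for all real $s$.

Next take the class with the largest $\sum\kappa_a^2$. For each of its nodes with $\kappa_a>0$, choose $b(a)$ such that $(B-\Theta)_{a,b(a)}^2\ge\kappa_a^2/(2d)$. Given all spins except the $X_{b(a)}$, the corresponding $\zeta_a$ are independent. Each satisfies $\zeta_a^2\ge\kappa_a^2/(2d)$ for at least one value of $X_{b(a)}$, hence with probability at least $c$. As $\kappa_a\le C$, we get $\mathbb Ee^{-sR}\le e^{-cs\kappa^2}$ for $0\le s\le1$.

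By Cauchy–Schwarz, a small constant $\lambda>0$ therefore satisfies $\mathbb Ee^{-\lambda Y}\le e^{-c\kappa^2}$ and $\mathbb Ee^{\lambda Y}\le e^{C\kappa^2}$. The same holds for the variable $Y'$ associated with $B'$. Apply Markov's inequality to $\exp\{\frac\lambda2\sum_i(Y_i-Y_i')\}$, and then Cauchy–Schwarz. ∎

The last lemma is a quantitative counterpart, for one well-chosen graph, of the two-phase description of Montanari et al. (2012). The function $\Phi$ below appears in Bencs et al. (2023), and (8) is a case of the Bethe lower bound (Ruozzi, 2012).

**Lemma 8.** *Let $\beta>\beta_c$. There is a constant $\gamma>0$ such that, for every large even $k$, some simple $d$-regular graph $H$ on $k$ nodes, with weights $\beta$, has correlations satisfying*
$$\sum_{a,b}|\Sigma_{ab}-\mu_*^2|\le Ck^{2-\gamma}.$$

*Proof.* Let $R=\lfloor\log k/(4\log d)\rfloor$. In any $d$-regular graph, all but $Ck^{3/2}$ pairs are at distance at least $2R$. For such a pair, condition on the spins at distance at least $R$ from both nodes. The two spins become independent. By monotonicity and Lemma 2(ii), their conditional means are at most $\mu_*+Ce^{-cR}$ in absolute value.

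Hence $\sum(\Sigma_{ab}-\mu_*^2)_+\le Ck^{2-\gamma}$ for some $\gamma\in(0,1/3]$. It remains to find $H$ for which the average spin $\bar X$ satisfies $\mathbb E\bar X^2\ge\mu_*^2-Ck^{-1/3}$.

**An auxiliary function.** For $s=\pm1$, let $\alpha_t(s)=\cos t+s\sqrt\vartheta\sin t$. Define
$$\Phi(t)=\sum_s|\alpha_t(s)|^d,\qquad\nu_t(s)=|\alpha_t(s)|^d/\Phi(t).$$
The function $\Phi$ is even and $\pi$-periodic. On $[0,\pi/2]$ it equals $(x+y)^d+|x-y|^d$ along the ellipse $(x,y)=(\cos t,\sqrt\vartheta\sin t)$. If $y>x$, the point $(y,x)$ has the same value and lies strictly inside the ellipse. So by homogeneity a maximizer has $y\le x$.

Writing $y/x=\tanh v$ gives $\Phi=2\cosh(dv)(\cosh^2v+\sinh^2v/\vartheta)^{-d/2}$, and
$$\frac1d\,\partial_v\log\Phi=\tanh(dv)-\frac{(1+1/\vartheta)\tanh v}{1+\tanh^2v/\vartheta}.$$
This is negative if $\tanh v\ge\vartheta$. Otherwise $v=f(u)$ for some $u\ge0$, and it equals $\tanh(d\,f(u))-\tanh(f(u)+u)$. That expression has the sign of $(d-1)f(u)-u$, with a simple zero at $u_*$. Thus $\Phi$ has a unique maximizer $t_*$ in $[0,\pi/2]$. It is non-degenerate, and $\nu_{t_*}$ has mean $\mu_*$.

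**A lower bound for every graph.** The Ising law on $H$ is proportional to $w_H(\sigma)=\prod_{ab\in H}(1+\vartheta\sigma_a\sigma_b)$. Let $\alpha$ and $\dot\alpha$ denote $\alpha_t$ and $\partial_t\alpha_t$ at $t_*$. Then $1+\vartheta ss'=\alpha(s)\alpha(s')+\dot\alpha(s)\dot\alpha(s')$. Expanding over the sets $E$ of edges,
$$\sum_\sigma w_H(\sigma)=\sum_{E\subset H}\prod_ab_{\deg_E(a)},\qquad b_j=\sum_s\alpha(s)^{d-j}\dot\alpha(s)^j.$$
Here $b_0=\Phi(t_*)$ and $b_1=\Phi'(t_*)/d=0$. The ratios $b_j/b_0$ are the moments of the centered two-valued variable $\dot\alpha/\alpha$ under $\nu_{t_*}$, and the non-zero odd moments of such a variable share one sign. Every $E$ has an even number of odd-degree nodes, so all terms are non-negative and
$$\sum_\sigma w_H(\sigma)\ge\Phi(t_*)^k.\tag{8}$$

**A first moment.** Draw $H$ by pairing $kd$ half-edges uniformly. With independent standard Gaussians $g_1,g_2$, Wick's formula and polar coordinates give
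$$\mathbb Ew_H(\sigma)=\frac{\mathbb E\prod_a(g_1+\sqrt\vartheta\,\sigma_ag_2)^d}{(kd-1)!!}\le\frac{kd}{2\pi}\int_0^{2\pi}\Phi(t)^k\,\nu_t^{\otimes k}(\sigma)\,dt,$$
because $(kd)!!/(kd-1)!!\le kd$.

Let $\mathcal B=\{\sigma:\big||\bar\sigma|-\mu_*\big|>k^{-1/3}\}$. The mean of $\nu_t$ is Lipschitz in $t$. If $t$ is within $ck^{-1/3}$ of a maximizer of $\Phi$, Hoeffding's inequality therefore gives $\nu_t^{\otimes k}(\mathcal B)\le2e^{-ck^{1/3}}$. For all other $t$, non-degeneracy gives $\Phi(t)^k\le\Phi(t_*)^ke^{-ck^{1/3}}$. Hence
$$\mathbb E\sum_{\sigma\in\mathcal B}w_H(\sigma)\le2kd\,e^{-ck^{1/3}}\Phi(t_*)^k.$$
The graph is simple with probability at least $c$ (Bollobás, 1980). By (8), some simple $H$ gives $\mathcal B$ Ising probability at most $Cke^{-ck^{1/3}}$. For this graph, $\mathbb E\bar X^2\ge\mu_*^2-Ck^{-1/3}$. ∎
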